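# Approximation schemes for generalized assignment with ordered items

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized assignment problem (GAP) extends the multiple knapsack problem (MKP) by letting the size and the profit of each of $n$ items depend on the bin. MKP has an efficient approximation scheme, whereas GAP is APX-hard even if only the sizes depend on the bin.

We show that it is enough for the bins to agree on the profits and on the *order* of the items by size. In this case GAP has a deterministic PTAS with running time $n^{O(\log(1/\epsilon)/\epsilon)}\cdot poly(|I|)$. The bins may even be arbitrary set systems that respect the order and are given by oracles. In that model $n^{\Theta(1/\epsilon)}$ queries per bin are necessary and sufficient. The scheme is efficient if the ratio between profits is bounded, and a PTAS also exists for a constant number of bin classes with their own orders and profits.

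We also give a PTAS for welfare maximization with XOS valuations that follow a constant number of item rankings, and one for $\ell_p$ load balancing (for a fixed integer $p$) on unrelated machines with a common job order. The main tool is an algorithm that approximates all sums in $[0,1]^D$ of non-negative vectors, chosen from any number of lists, in time $(1/\epsilon)^{O(D)}\cdot poly(|I|)$.

## 1 Introduction

In the generalized assignment problem (GAP) a set $A$ of $n$ items is distributed over $m$ bins. In bin $j$, which has capacity $cap_j$, item $a$ takes up space $size_j(a)\ge 0$ and earns $profit_j(a)\ge0$. We look for disjoint sets $S_1,\dots,S_m$ with $size_j(S_j)\le cap_j$ and maximum total profit $OPT$. If neither sizes nor profits depend on $j$, this is the multiple knapsack problem (MKP).

Bins often disagree about how large an item is, but agree about which of two items is larger. A file occupies a whole number of blocks, and the block length depends on the device. A processing time grows with the amount of data on every machine, but not by the same law.

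To describe such instances, number the items $1,\dots,n$ along a linear order, with the largest item first. Write $S\preceq T$ if there is an injection $\iota:S\to T$ with $\iota(a)\le a$ for all $a\in S$. A non-empty family $\mathcal F$ of sets *respects the order* if $S\preceq T\in\mathcal F$ implies $S\in\mathcal F$. Such families are also called shifted complexes. A set function $f$ respects the order if $S\preceq T$ implies $f(S)\le f(T)$.

In the *ordered assignment problem with $k$ classes*, the bins are partitioned into $k$ given classes. Class $c$ comes with a linear order of the items and a function $profit_c\ge0$. Each bin $j$ has a family $\mathcal F_j$ that respects the order of its class and is accessed by a feasibility test. We look for disjoint sets $S_j\in\mathcal F_j$ of maximum total profit.

The case $k=1$ contains GAP with bin-independent profits and $size_j(a)=\varphi_j(size(a))$, for arbitrary non-decreasing functions $\varphi_j$. A bin may have any number of such constraints, for instance a cardinality bound. Constant $k$ covers GAP with a constant number of bin types, where bins of one type may differ in capacity.

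A polynomial-time approximation scheme (PTAS) achieves relative error $\epsilon$ in polynomial time for every fixed $\epsilon$. It is efficient (an EPTAS) if the degree of the polynomial does not depend on $\epsilon$. Throughout, $n\ge2$ and $0<\epsilon\le1/2$. The input length $|I|$ is at least $n+m$ and also bounds the length of a number returned by an oracle.

**Results.** Kellerer [17] found a PTAS for MKP with equal capacities. Chekuri and Khanna [6] found one for arbitrary capacities, with running time $n^{O(\log(1/\epsilon)/\epsilon^8)}$. Jansen [14] gave the first EPTAS and later improved its running time to $2^{O(\log^4(1/\epsilon)/\epsilon)}+poly(n)$ [15].

Chekuri and Khanna also showed that GAP is APX-hard with bin-independent profits, and they suggested that MKP is the strongest special case that is not APX-hard. Schemes are known for a constant number of bins (see [13]) and for identical bins with a cardinality bound [8]. A common order of the coordinates was used for vector packing into identical bins in [5]. For general GAP there are algorithms with ratio close to $1-1/e$ [10, 12]. We know of no earlier scheme for arbitrarily many different bins that share only an order and the profits.

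**Theorem 1.1** *The ordered assignment problem with $k$ classes has deterministic $(1-\epsilon)$-approximation algorithms with the following bounds.*

*(a) For every $k$, the running time is $n^{O(k^2/\epsilon^4)}\cdot poly(|I|)$.*

*(b) For $k=1$, the running time is $n^{O(\log(1/\epsilon)/\epsilon)}\cdot poly(|I|)$, with $m\cdot n^{O(1/\epsilon)}$ feasibility tests.*

*(c) For $k=1$ and profits in $[1,\Lambda]$, the running time is $(\Lambda/\epsilon)^{O(\log(1/\epsilon)/\epsilon)}\cdot poly(|I|)$.*

In particular, maximizing the number of packed items has an EPTAS for $k=1$. With arbitrary profits and bins given by oracles there is no EPTAS, and the exponent of the number of tests in (b) is optimal up to a constant factor. This needs no complexity assumption.

**Theorem 1.2** *There is a constant $c_0>0$ such that the following holds for $\epsilon\le1/32$ and $n\ge\epsilon^{-4}$. Suppose that a randomized algorithm for $k=1$ and $m=2$ learns about the bins only through questions, of any kind, about one bin at a time. If it finds a $(1-\epsilon)$-approximation with probability at least $2/3$, then on some instance it reads $\Omega(n^{c_0/\epsilon})$ bits of answers.*

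We leave open whether there is an EPTAS for explicitly given ordered sizes and arbitrary profits. For MKP itself the schemes in [14, 15] remain faster than (b).

Our method also handles objectives that differ from bin to bin. A valuation is XOS if it is a maximum of additive functions with non-negative weights. This includes all monotone submodular functions with $v(\emptyset)=0$. Common rankings of the items are a standard assumption in fair division [3].

**Theorem 1.3** *(a) Let $v_1,\dots,v_m$ be XOS valuations given by value oracles, each of which respects a specified one of $k$ given orders. An allocation whose welfare $\sum_j v_j(S_j)$ is at least $1-\epsilon$ times the optimum can be computed deterministically in time $n^{O(k^2\log(k/\epsilon)/\epsilon)}\cdot|I|^{O(k)}$.*

*(b) For every fixed integer $p\ge2$, there is a PTAS for minimizing the $\ell_p$ norm of the loads on unrelated machines, provided that the jobs can be ordered so that the processing times are non-increasing on every machine.*

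Without a restriction on the rankings, the best ratio with polynomially many value queries is $1-1/e$ for submodular valuations [18, 19]. For XOS valuations it is at most $n^{-1/2+\eta}$, for every fixed $\eta>0$ [18]. The problem in (b) is APX-hard without a common order [1] and has an EPTAS on related machines [9].

All our algorithms rest on the following result.

**Theorem 1.4** *Let $V_1,\dots,V_m\subset\mathbb Q_{\ge0}^D$ be explicitly given non-empty finite sets. In deterministic time $(1/\epsilon)^{O(D)}\cdot poly(|I|)$ we can compute a list of $(1/\epsilon)^{O(D)}$ tuples in $V_1\times\dots\times V_m$ with the following property. Every point of $(V_1+\dots+V_m)\cap[0,1]^D$ is within distance $\epsilon$, in the maximum norm, of the sum of a listed tuple.*

Such a list may need $(1/\epsilon)^{\Omega(D)}$ entries for small $\epsilon$, so the dependence on $D$ is the best possible. Rounding and dynamic programming give a factor $(m/\epsilon)^{O(D)}$. For vector knapsack with $m$ items and relaxed capacities, Bringmann, Kulik and Węgrzycki [4, Lemma 4.1] obtain time $m(\log m/\epsilon)^{O(D)}$. Our applications have $D=\Theta(\log n)$ for fixed $\epsilon$, where neither bound is polynomial.

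**Techniques.** Jansen's scheme [14] uses two exchange arguments: an item can be replaced by a smaller item, and a bin by a larger bin. The second one creates large groups of identical bins. Our bins are incomparable, so only the first argument is available. We use it to describe the content of a bin by $O(\log n/\epsilon)$ counters, in the spirit of linear grouping [11]. To select the items we follow the idea of Chekuri and Khanna [6] to guess a profit profile and take the smallest items that realize it.

For Theorem 1.4 we place the sets $V_j$ at the leaves of a binary tree. Rounding partial sums in this tree causes an error on every level, which is the source of a factor $(\log m)^{D}$. Instead we use recursive greedy search, as introduced by Chekuri and Pál [7], with a barrier function of the kind used in [2]. At a node we guess roughly what the lighter subtree will contribute. We solve the heavier subtree against this guess, and then the lighter subtree against the actual result. The error is the *product* of the inaccuracy of the guess and the mass of the subtree. This allows both the errors and the numbers of guessed bits to decrease geometrically with the depth.

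**Organization of the paper.** Section 2 proves Theorem 1.4. Sections 3 and 4 treat ordered assignment with one class and with several classes. Section 5 proves Theorem 1.3, and Section 6 proves the lower bound.

## 2 Sums of vectors in few dimensions

We prove Theorem 1.4 with distance $2\epsilon$ and assume that $1/\epsilon$ is an integer. Put $d=2D$, $\kappa=1/\epsilon+4$, and $\hat v=(v,-v)\in\mathbb Q^d$ for $v\in\mathbb Q^D$.

A *choice* for an index set $J$ is a tuple $x=(x_j)_{j\in J}$ with $x_j\in V_j$. Let
$$sum(x)=\sum_{j\in J}\hat x_j,\qquad mass(x)=\|sum(x)\|_1 .$$
Since the vectors in $V_j$ are non-negative, the mass is additive over disjoint index sets. For the analysis we fix a choice $x^*$ for all indices with $\sum_jx_j^*\in[0,1]^D$. Its mass is at most $d$.

### 2.1 The barrier function

For $g\in\mathbb R^d$ let $\Phi(g)=\sum_t1/g_t$ if all coordinates are positive, and $\Phi(g)=\infty$ otherwise. For a slack vector $s$ and a price $\pi\ge0$ define
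$$cost_{s,\pi}(x)=\Phi(s-sum(x))+\pi\cdot mass(x).$$
We call a vector $e$ *$\theta$-small for $g$* if $0\le e_t\le\theta\min\{g_t,1\}^3$ for all $t$. A small error in the slack can be compensated by a small increase of the price.

**Lemma 2.1** *Let $x,\bar x$ be choices for the same index set and let $g=s-sum(\bar x)>0$. Let $e$ be $\theta$-small for $g$, where $\theta\le1/2$. Then $\Phi(g-e)\le\Phi(g)+2\theta d$. Moreover, if*
$$cost_{s-e,\pi+16\theta}(x)\le cost_{s-e,\pi+16\theta}(\bar x)+\eta\cdot mass(\bar x),$$
*then*
$$cost_{s,\pi}(x)\le cost_{s,\pi}(\bar x)+(\eta+32\theta)\,mass(\bar x).$$

**Proof:** The function $\Delta_t(y)=1/(y-e_t)-1/y$ is convex for $y>e_t$. Since $e_t\le g_t/2$, we have
$$\Delta_t(g_t)\le 2e_t/g_t^2\le2\theta,\qquad |\Delta_t'(g_t)|\le 2e_t/(g_t-e_t)^3\le16\theta .$$
The first bound gives the first claim.

Let $h=s-sum(x)$. The right side of the hypothesis is finite, so $h-e>0$. By convexity, $\Delta_t(g_t)-\Delta_t(h_t)\le16\theta|h_t-g_t|$. Summing over $t$ gives
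$$\Phi(h)-\Phi(g)\le\Phi(h-e)-\Phi(g-e)+16\theta\,(mass(x)+mass(\bar x)).$$
Add $\pi(mass(x)-mass(\bar x))$ to both sides. The left side becomes $cost_{s,\pi}(x)-cost_{s,\pi}(\bar x)$. The right side becomes the same difference for $cost_{s-e,\pi+16\theta}$, plus $32\theta\,mass(\bar x)$. □

### 2.2 How to guess a sum?

A guess has to be precise where $g$ is close to zero. A bound on $\Phi(g)$ ensures that there are few such coordinates.

**Lemma 2.2** *Let $r\ge1$ be an integer, $\theta=2^{-r}$, $\phi\ge0$, and $B=r(\phi+2\kappa\theta)d$. There is a table $\Sigma(r,\phi)$ of at most $2^{9B}$ vectors with the following property. Suppose that $\Phi(g)\le\kappa d$, and that $y\in[-2,2]^d$ has at most $\phi d$ coordinates with $|y_t|>\theta^4/2$. Then the table contains a vector $y+e$ such that $e$ is $\theta$-small for $g$.*

**Proof:** A vector $\sigma$ in the table is described by

- a set $X$ of coordinates,
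- integers $\rho_t\ge r$ for $t\in X$, with $\sum_{t\in X}\rho_t\le B$, and
- a multiple $\sigma_t\in[-2,2]$ of $2^{-4\rho_t}$ for each $t\in X$.

Outside $X$ we put $\sigma_t=\theta^4/2$. There are at most $2^{7\rho_t}$ values for $\sigma_t$. Hence the number of descriptions is at most
$$2^{8B}\sum_{X,\rho}\ \prod_{t\in X}2^{-\rho_t}\le2^{8B}(1+2\theta)^d\le2^{9B}.$$

Given $y$ and $g$, let $X$ consist of the coordinates with $|y_t|>\theta^4/2$ or $g_t<\theta$. For $t\in X$ take the least $\rho_t\ge r$ with $2^{-\rho_t}\le g_t$, and obtain $\sigma_t$ by rounding $y_t$ up. The error $e_t=\sigma_t-y_t$ lies in $[0,2^{-4\rho_t}]$ for $t\in X$ and in $[0,\theta^4]$ otherwise. So $e$ is $\theta$-small for $g$.

The coordinates in $X$ with $g_t\ge\theta$ contribute at most $r\phi d$ to $\sum\rho_t$. If $g_t<\theta$, then $2^{\rho_t}\le2/g_t$. Since $\rho2^{-\rho}$ is non-increasing on the positive integers, we get $\rho_t\le r\theta2^{\rho_t}\le2r\theta/g_t$. These coordinates contribute at most $2r\theta\kappa d$, so $\sum\rho_t\le B$. □

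The table is generated by listing the descriptions. Its entries have $O(B+r)$ bits per coordinate.

### 2.3 Arranging the sets in a tree

We use the parameters
$$r_0=11+\lceil\log_2\kappa\rceil,\qquad i_0=20r_0,\qquad\theta_i=2^{-\lfloor i/20\rfloor},\qquad\eta_i=32\sum_{i'\ge i}\theta_{i'} .$$
Then $\eta_{i_0}+32\theta_{i_0}=1312\cdot2^{-r_0}\le1$.

By adding sets $\{0\}$ we may assume that $m=2^H$ with $H\ge i_0$. Identify the indices with the elements of the field $GF(2^H)$, written as bit strings. For a field element $a\ne0$, let $\mathcal T_a$ be the complete binary tree of depth $H$ that has index $j$ at the leaf $aj$. For a node $u$, let $x_u^*$ be the restriction of $x^*$ to the leaves below $u$, and let $M_u=mass(x_u^*)$.

**Lemma 2.3** *There is an $a\neq0$ such that every inner node of $\mathcal T_a$ at depth $i\ge i_0$ has a child $u$ with $M_u\le\theta_i^5d$.*

**Proof:** Take $a$ uniformly at random. Two distinct indices $j,j'$ have a common ancestor at depth $i$ exactly if the first $i$ bits of $a(j-j')$ vanish. This has probability at most $2^{-i}$.

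Let $C_i$ be the sum of $M_{u'}M_{u''}/d^2$ over the inner nodes at depth $i$, where $u',u''$ are the two children. The total mass is at most $d$, so $\mathbb E[C_i]\le2^{-i-1}$. Therefore $\mathbb E[\sum_{i\ge2}2^{i/2}C_i]<1$, and for some $a$ we have $C_i\le2^{-i/2}$ for all $i\ge2$. The lighter child of each node at depth $i$ then has mass at most $2^{-i/4}d\le\theta_i^5d$. □

The algorithm tries every $a$. In the analysis we use the tree from Lemma 2.3.

### 2.4 The recursive procedure

Let $\Sigma_i=\Sigma(\lfloor i/20\rfloor,2\theta_i)$. For a node $u$ at depth $i\ge i_0$, the procedure $Choose(u,s,\pi)$ returns a choice for the leaves below $u$. Ties, including ties between infinite costs, are broken arbitrarily.

1. If $u$ is a leaf with index $j$, return a vector in $V_j$ that minimizes $cost_{s,\pi}$.
2. Otherwise, for both ways to name the children $u',u''$ and for every $\sigma\in\Sigma_i$, compute
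$$x'=Choose(u',\,s-\sigma,\,\pi+16\theta_i),\qquad x''=Choose(u'',\,s-sum(x'),\,\pi).$$
3. Among these pairs $(x',x'')$, return one that minimizes $cost_{s,\pi}$.

**Lemma 2.4** *Let $u$ have depth $i\ge i_0$. Suppose that $0\le\pi\le1-\eta_i/2$ and*
$$\Phi(s-sum(x_u^*))+2M_u\le(\kappa-1+\pi)d .$$
*Then $x=Choose(u,s,\pi)$ satisfies $cost_{s,\pi}(x)\le cost_{s,\pi}(x_u^*)+\eta_iM_u$.*

**Proof:** We use induction from the leaves, where the claim is clear. At an inner node, name the children so that $M_{u''}\le\theta_i^5d$. Put $y=sum(x^*_{u''})$ and $g=s-sum(x_u^*)$.

We have $\Phi(g)\le\kappa d$ and $y\in[-1,1]^d$. At most $2\theta_id$ coordinates of $y$ exceed $\theta_i^4/2$ in absolute value. By Lemma 2.2, the table $\Sigma_i$ contains a vector $\sigma=y+e$ where $e$ is $\theta_i$-small for $g$. It suffices to bound the cost of the pair computed for this $\sigma$.

The first call satisfies the hypotheses. Its price is $\pi+16\theta_i\le1-\eta_{i+1}/2$. Furthermore $s-\sigma-sum(x^*_{u'})=g-e$, and $\Phi(g-e)\le\Phi(g)+2\theta_id$. Apply the induction hypothesis, and then Lemma 2.1 with slack $s-y$ and $\bar x=x^*_{u'}$. For $h=s-y-sum(x')$ we obtain
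$$\Phi(h)+\pi\cdot mass(x')\le\Phi(g)+(\pi+\eta_i)M_{u'} .\tag{1}$$

Since $\pi+\eta_i\le2$, this implies $\Phi(h)+2M_{u''}\le\Phi(g)+2M_u$. So the second call satisfies the hypotheses too, and
$$\Phi(s-sum(x')-sum(x''))+\pi\cdot mass(x'')\le\Phi(h)+(\pi+\eta_{i+1})M_{u''} .\tag{2}$$
Adding (1) and (2) proves the claim. □

### 2.5 Combining the blocks

We call the $P=2^{i_0}=(1/\epsilon)^{O(1)}$ nodes at depth $i_0$ *blocks*. Let $\theta=\theta_{i_0}$. The *candidates* of a block $u$ are the choices $Choose(u,-\sigma,16\theta)$ for $\sigma\in\Sigma(r_0,1)$.

**Lemma 2.5** *One can take a candidate from each block so that the resulting choice $x$ satisfies $\|\sum_jx_j-\sum_jx_j^*\|_\infty<\epsilon$.*

**Proof:** Start with $x=x^*$ and replace the blocks by candidates one at a time. Let $g=sum(x^*)+\epsilon\mathbf 1-sum(x)$. Initially $\Phi(g)=d/\epsilon$. We show that block $u$ can be replaced so that $\Phi(g)$ increases by at most $M_u$. Then $\Phi(g)\le(1/\epsilon+1)d$ holds throughout. In particular $g>0$ at the end, which is the claim.

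Let $s=g+sum(x_u^*)$. Since $g>0$ and $g_t+g_{t+D}=2\epsilon\le1$, we have $s\in[-1,2]^d$. Lemma 2.2, applied to $y=-s$, gives a $\sigma\in\Sigma(r_0,1)$ with $-\sigma=s-e$, where $e$ is $\theta$-small for $g$. We have $16\theta\le1-\eta_{i_0}/2$ and
$$\Phi(g-e)+2M_u\le(1/\epsilon+3+2\theta)d\le(\kappa-1+16\theta)d .$$
Thus Lemma 2.4 applies to the candidate $x_u$ for $\sigma$. Lemma 2.1 with $\pi=0$ now gives
$$\Phi(s-sum(x_u))\le\Phi(g)+(\eta_{i_0}+32\theta)M_u\le\Phi(g)+M_u .$$
The vector $s-sum(x_u)$ is the new value of $g$. □

**Proof of Theorem 1.4:** For each tree, compute all candidates and round their sums in $\mathbb Q^D$ down to multiples of $\epsilon/P$. By dynamic programming over the blocks, find all totals of rounded sums that lie in $[0,2]^D$. Over all trees, keep one choice for each total. This gives a list of at most $(2P/\epsilon+1)^D$ choices.

The true sums of two choices with the same total differ by less than $\epsilon$ in every coordinate. By Lemma 2.5, the list therefore contains a choice whose sum is within $2\epsilon$ of $\sum_jx_j^*$.

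A call at depth $i$ makes $4|\Sigma_i|$ recursive calls. By Lemma 2.2,
$$\sum_{i\ge i_0}\log_2|\Sigma_i|\le20\sum_{r\ge r_0}9r(2+2\kappa)2^{-r}d=O(r_0d),$$
and also $\log_2|\Sigma(r_0,1)|=O(r_0d)$. Since $r_0=O(\log(1/\epsilon))$ and $4^H=m^2$, the total number of calls is $(1/\epsilon)^{O(D)}poly(m)$. Every slack vector is a signed sum of at most $H+1$ table vectors and at most $m$ input vectors, so all numbers have polynomial length. □

## 3 Instances with one order

In this section all bins respect the order $1,\dots,n$. Let $N_S(r)=|S\cap\{1,\dots,r\}|$. Then $S\preceq T$ holds if and only if $N_S(r)\le N_T(r)$ for all $r$. (For the injection, map the $i$-th element of $S$ to the $i$-th element of $T$.)

### 3.1 Rounding the configurations

Fix $\delta\in(0,1/2]$ and put $\alpha=\delta/6$. Let the grid $G$ consist of $0$, $n$, and the terms up to $n$ of the sequence $g_1=1$, $g_{t+1}=\lfloor(1+\alpha)g_t\rfloor+1$. Then $|G|\le\log_{1+\alpha}n+3$. For an integer $0\le x\le n$, let $\lfloor x\rfloor_G$ be the largest grid point that does not exceed $x$. It satisfies $x\le(1+\alpha)\lfloor x\rfloor_G$.

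The number of non-decreasing sequences of length $b$ over $G$ is at most
$$\binom{|G|+b}{b}\le\min\{2^{|G|+b},\ 2n(2/\alpha)^b\}.\tag{3}$$
The second bound follows from $\binom Nb\alpha^b\le(1+\alpha)^N$.

We also fix an integer $\tau\in[1,n]$. It equals $1$ except in the proof of Theorem 1.1(c). Let $G_\tau=\{g\in G: g\ge\lfloor\tau\rfloor_G\}$, so that $|G_\tau|=O(\log(2n/\tau)/\delta)$. The *signature* of a set $S$ is the sequence $(\lfloor N_S(g)\rfloor_G)_{g\in G_\tau}$.

**Lemma 3.1** *Among the sets with the same signature as $S$ there are a least set $S^-$ and a greatest set $S^+$ with respect to $\preceq$. Given a sequence, we can decide in polynomial time whether it is a signature, and if so compute these two sets.*

**Proof:** The functions $N_S$ are exactly the integer functions with $N(0)=0$ and $0\le N(r)-N(r-1)\le1$. A signature adds a lower and an upper bound on $N(g)$ for each $g\in G_\tau$. This is a system of difference constraints. Its solutions are closed under pointwise minimum and maximum, and the two extreme solutions are found by shortest path computations. □

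Let $\mathcal R$ be the family of all sets $S^-$ and $S^+$. Its size is at most twice the bound (3) with $b=|G_\tau|$. In particular $|\mathcal R|\le n^{O(1/\delta)}$.

The next lemma finds sets that may overlap, but that together use every prefix of the order to almost the right extent.

**Lemma 3.2** *Let non-empty families $\mathcal R_j\subseteq\mathcal R$ and functions $f_j:\mathcal R_j\to\mathbb Q_{\ge0}$ be given. In time $(2n/\tau)^{O(\log(1/\delta)/\delta)}poly(|I|)$ we can compute a list of tuples in $\mathcal R_1\times\dots\times\mathcal R_m$ with the following property.*

*Let $T_1,\dots,T_m$ be any disjoint sets with union $U$. Suppose that $R_j\in\mathcal R_j$ has the same signature as $T_j$ for every $j$, and put $F=\sum_jf_j(R_j)$. Then some listed tuple $(S_1,\dots,S_m)$ satisfies*
$$\Big|\sum_jN_{S_j}(r)-N_U(r)\Big|\le\delta r\quad(\tau\le r\le n),\qquad\Big|\sum_jf_j(S_j)-F\Big|\le\delta F .$$

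**Proof:** Try every positive number $W=2^tf_j(R)$ with $R\in\mathcal R_j$ and $0\le t\le\lceil\log_2m\rceil$, and also $W=1$. For $R\in\mathcal R_j$, put into $V_j$ the vector with coordinates $N_R(g)/(2g)$ for $g\in G_\tau$ and one further coordinate $f_j(R)/W$. Apply Theorem 1.4 with accuracy $\alpha$, and join the lists for all $W$.

If $F>0$, consider a value $W$ with $F\le W\le2F$. If $F=0$, consider the smallest $W$. Equal signatures give $|N_{R_j}(g)-N_{T_j}(g)|\le\alpha N_{T_j}(g)$, and hence $|\sum_jN_{R_j}(g)-N_U(g)|\le\alpha g$. So the vectors of the sets $R_j$ sum to a point of the unit cube. Take a listed tuple within distance $\alpha$ of this point.

Its total value differs from $F$ by at most $\alpha W$. For $F>0$ this is at most $\delta F$. For $F=0$ it is less than every positive $f_j(R)$, so the total value is $0$.

Put $N=\sum_jN_{S_j}$. Then $|N(g)-N_U(g)|\le3\alpha g$ for $g\in G_\tau$. Suppose that $g<r<g'$ for consecutive points of $G_\tau$. From $2\le g'-g\le\alpha g+1$ we get $g'-g\le2\alpha r$. By monotonicity,
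$$N(r)\le N_U(g')+3\alpha g'\le N_U(r)+6\alpha r,\qquad N(r)\ge N_U(g)-3\alpha g\ge N_U(r)-5\alpha r .$$
This proves the lemma, since $6\alpha=\delta$. □

For a tuple $(S_1,\dots,S_m)$ we call a pair $(j,i)$ with $i\in S_j$ a *slot* of bin $j$ at *position* $i$.

### 3.2 Packing a given set

A set is *packable* if it can be partitioned into sets $T_j\in\mathcal F_j$. If $U^*$ is packable and $U\preceq U^*$, then $U$ is packable: put each item $a$ into the bin of $\iota(a)$.

**Lemma 3.3** *Let $q\ge2$ be an integer, $U\subseteq A$, and $1\le\tau\le|U|$. Let $U'$ be $U$ without its first $\tau-1$ items. We can either determine that $U$ is not packable, or pack a subset of $U$ with profit at least $(1-1/q)\,profit(U')$. This takes time $(2|U|/\tau)^{O(q\log q)}poly(|I|)$ and $m\cdot n^{O(q)}$ feasibility tests.*

**Proof:** Take $U$ as the ground set and renumber it as $1,\dots,|U|$. Apply Lemma 3.2 with $\delta=1/q$, $\mathcal R_j=\mathcal R\cap\mathcal F_j$ and $f_j=0$. If $T_1,\dots,T_m$ is a packing of $U$, then $T_j^-\in\mathcal R_j$. So the list contains a tuple with
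$$\sum_jN_{S_j}(r)\ge\lceil(1-1/q)r\rceil=r-\lfloor r/q\rfloor\qquad\text{for all }r\ge\tau .$$
If there is no such tuple, then $U$ is not packable. Otherwise take one and sort its slots by position.

For a residue $b$ modulo $q$, let $U_b$ consist of the items in $U'$ whose number is not congruent to $b$. Then $N_{U_b}(r)\le\sum_jN_{S_j}(r)$ for every $r$. Assign the $i$-th item of $U_b$ to the $i$-th slot. The position of this slot is at most the number of the item. Hence bin $j$ receives a set $\preceq S_j$, which is feasible.

Every item of $U'$ lies in $q-1$ of the $q$ sets $U_b$, so the best of them has the required profit. □

### 3.3 Selecting the items

If $n<1/\epsilon$, we solve the problem exactly by dynamic programming over subsets, in time $3^npoly(|I|)$ and with $m2^n$ tests. This works for any number of classes, so we assume $n\ge1/\epsilon$ here and in Section 4.

Let $q=\lceil5/\epsilon\rceil$ and $\delta=1/q$. Delete the items that fit into no bin. Then the largest profit $p_0$ is at most $OPT$, and we may assume $p_0>0$. Define the *levels* $p_t=p_0(1+\delta)^{-t}$ for $0\le t\le L$, where $L=\lceil\log_{1+\delta}(n/\delta)\rceil$. Round each profit down to a level, or to $0$ if it is below $p_L$. An optimal set $U^*$ keeps rounded profit at least $(1-2\delta)OPT$. For profits in $[1,\Lambda]$ we take $L=\lceil\log_{1+\delta}\Lambda\rceil$ instead. Then no profit is rounded to $0$, and the same bound holds.

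**Lemma 3.4** *We can list at most $\binom{|G|+L+1}{L+1}$ sets, each in polynomial time, such that one of them is packable and has profit at least $(1-3\delta)OPT$.*

**Proof:** Let $n_t$ be the number of items in $U^*$ with profit at least $p_t$. Guess the non-decreasing sequence $n_t'=\lfloor n_t\rfloor_G$ and start with $U=\emptyset$. In round $t=0,\dots,L$, as long as $|U|<n_t'$, add the last item in the order that has profit at least $p_t$ and is not yet in $U$. For the correct guess such an item always exists.

For every $t$, the set $U$ has at least $n_t/(1+\alpha)$ items of profit at least $p_t$. Its rounded profit is therefore at least $1/(1+\alpha)$ times that of $U^*$.

It remains to show that $U\preceq U^*$. Let $N_U(r)>0$, and let $t$ be the last round in which an item $\le r$ was added. Let $b$ be the number of items $>r$ in the instance with profit at least $p_t$. All of them belong to $U$ at the end of round $t$. Hence $N_U(r)=n_t'-b\le n_t-b\le N_{U^*}(r)$. □

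The algorithm for one class is now as follows.

1. Compute the list from Lemma 3.4.
2. Apply Lemma 3.3 to each non-empty listed set $U$. Use $\tau=1$ in general, and $\tau=\lfloor\delta|U|/\Lambda\rfloor+1$ for profits in $[1,\Lambda]$.
3. Return the best packing found.

**Proof of Theorem 1.1(b) and (c):** In both cases $profit(U')\ge(1-\delta)profit(U)$. So the result has profit at least $(1-5\delta)OPT\ge(1-\epsilon)OPT$.

For (b), the first bound in (3) shows that the list has $n^{O(1/\epsilon)}$ entries. For (c), the second bound gives $n(2\Lambda)^{O(\log(1/\epsilon)/\epsilon)}$ entries, and $|U|/\tau\le\Lambda/\delta$. The bounds on time and tests follow from Lemma 3.3. □

## 4 Instances with several orders

With several classes we cannot simply give each class its smallest items, because different classes may want the same ones. We first limit the range from which a class takes its items, and then resolve the conflicts by a matching.

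Let $q=\lceil28/\epsilon\rceil$ and $\delta=1/q$. Set $profit_c(a)=0$ if $a$ fits into no bin of class $c$. Round the profits to levels $p_0,\dots,p_L$ as in Section 3.3, where $p_0$ is the largest remaining profit and $L=O(\log n/\epsilon)$. Let $A_{c,t}$ be the list of items with rounded profit $p_t$ in class $c$, sorted *against* the order of class $c$. So the list begins with the smallest item.

Fix an optimal solution for the rounded profits that packs no item at profit $0$. Its value $Z$ is at least $(1-2\delta)OPT$. Let $\nu_t$ be the number of items that it packs at level $t$, over all classes.

### 4.1 Modifying the optimal solution

Put $w=\lceil\log_{1+\delta}(1/\delta)\rceil$ and $K_t=\sum_{t'\le t+w}\nu_{t'}$. Summing a geometric series gives
$$\sum_tp_tK_t\le\sum_{t'}\nu_{t'}p_{t'}\,\frac{(1+\delta)^{w+1}}{\delta}\le\frac{4Z}{\delta^2}.\tag{4}$$

**Lemma 4.1** *There is a solution with rounded profit at least $(1-\delta)Z$ in which every item packed in class $c$ at level $t$ is among the first $K_t$ entries of $A_{c,t}$.*

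**Proof:** We treat the levels in the order $t=0,\dots,L$. The number of items packed at a given level will never increase.

Suppose that an item $a$ in class $c$ at level $t$ violates the condition. At most $K_t$ items are packed at levels $0,\dots,t+w$, and $a$ is one of them. So one of the first $K_t$ entries of $A_{c,t}$, say $a'$, is not packed at such a level. Remove $a'$ from its bin, if it has one, and put it in the place of $a$. This is feasible because $a'$ comes after $a$ in the order of class $c$. The loss is at most $(1+\delta)^{-w}p_t\le\delta p_t$.

No other item at the levels $0,\dots,t$ is affected. Hence at most $\nu_t$ exchanges are needed at level $t$, and the total loss is at most $\delta Z$. □

Let $U_c^*$ be the set that this solution packs in class $c$.

### 4.2 Dividing the items among the classes

**Lemma 4.2** *We can list $n^{O(k^2/\epsilon^4)}$ tuples $(U_1,\dots,U_k)$ of disjoint sets, each in polynomial time, with the following property. For one of the tuples, $U_c\preceq U_c^*$ holds in the order of class $c$ for every $c$, and $\sum_cprofit_c(U_c)\ge(1-25\delta)Z$.*

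**Proof:** Let $\bar K_t$ be $K_t$ rounded up to a power of two, with $\bar K_t=0$ if $K_t=0$. This sequence is non-decreasing, so we can guess it among $2^{O(L+\log n)}$ possibilities. Put $\beta=\delta^3/k$.

Fix $c$ and $t$, and let $\lambda=\lfloor\beta\bar K_t\rfloor+1$. For a positive integer $x$, let $\langle x\rangle$ be the largest number in $\{1,\lambda+1,2\lambda+1,\dots\}$ that does not exceed $x$. Let $a_1<\dots<a_\ell\le\bar K_t$ be the places in the list $A_{c,t}$ that hold items of $U_c^*$.

For each $i$ with $2\lambda-2<i\le\langle\ell\rangle$, we create a *request* for one of the first $d_i=\langle a_{\langle i\rangle}\rangle$ entries of $A_{c,t}$. If $\ell=0$, there are no requests. Since the $a_i$ are distinct integers,
$$a_{i-2\lambda+2}\le a_{i-\lambda+1}-(\lambda-1)\le d_i\le a_i .\tag{5}$$

The requests are determined by the numbers $\langle a_1\rangle<\langle a_{\lambda+1}\rangle<\dots<\langle a_{\langle\ell\rangle}\rangle$. These form a subset of a known set of at most $1/\beta$ numbers. So we can guess the requests for all pairs $(c,t)$ among $2^{k(L+1)/\beta}=n^{O(k^2/\epsilon^4)}$ possibilities.

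For each guess, we use bipartite matching to serve all requests by distinct items, if this is possible. Let $U_c$ consist of the items that serve requests of class $c$. For the correct guess, the left part of (5) shows that such a matching exists. The right part shows that every such matching gives $U_c\preceq U_c^*$.

For each pair $(c,t)$ there are at least $\ell-3(\lambda-1)\ge\ell-6\beta K_t$ requests. By (4), the total loss is at most $6k\beta\cdot4Z/\delta^2=24\delta Z$. □

**Proof of Theorem 1.1(a):** For each listed tuple, apply Lemma 3.3 with $\tau=1$ to every non-empty $U_c$ and the bins of class $c$. Return the best solution found. For the tuple from Lemma 4.2 every $U_c$ is packable, so the profit is at least
$$(1-\delta)(1-25\delta)(1-2\delta)OPT\ge(1-\epsilon)OPT .$$
The running time is $n^{O(k^2/\epsilon^4)}poly(|I|)$. □

## 5 Valuations and loads

Here we apply Lemma 3.2 with $\tau=1$ and use the functions $f_j$ to track the objective.

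### 5.1 Welfare maximization

**Proof of Theorem 1.3(a):** Let $q=\lceil2/\epsilon\rceil$ and $\delta=1/(kq)$. Class $c$ consists of the agents that use order $c$, and $N^c$ denotes prefix counts in this order. Apply Lemma 3.2 to each class, with $\mathcal R_j=\mathcal R$ and $f_j=v_j$. Try all combinations of one listed tuple per class. Their number is within the claimed time bound.

Let $T_1,\dots,T_m$ be an optimal allocation, and let $U_c$ be the set that it gives to class $c$. Take $R_j=T_j^+$, so that $v_j(R_j)\ge v_j(T_j)$. Then one of the combinations satisfies $\sum_jv_j(S_j)\ge(1-\delta)OPT$ and
$$\sum_{j\text{ in class }c}N^c_{S_j}(r)\le N^c_{U_c}(r)+\delta r\qquad\text{for all }c\text{ and }r .$$

Join a slot of class $c$ at position $r$ to the first $r$ items of order $c$. Consider a set $X$ of slots with neighborhood $\Gamma$. Let $r_c$ be the largest position of a slot of class $c$ in $X$, or $0$ if there is none. Then $\Gamma$ contains the first $r_c$ items of order $c$. Since the sets $U_c$ are disjoint,
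$$|X|\le\sum_c\big(N^c_{U_c}(r_c)+\delta r_c\big)\le|\Gamma|+k\delta|\Gamma|=(1+1/q)|\Gamma| .$$

Apply Hall's theorem to $q$ copies of each slot and $q+1$ copies of each item. This gives a bipartite multigraph in which every slot has degree $q$ and every item has degree at most $q+1$. By Kőnig's edge coloring theorem it splits into $q+1$ matchings, and every slot is matched in $q$ of them. We compute these matchings for every combination for which they exist, and return the best of the resulting allocations.

Let $S_j^b\subseteq S_j$ correspond to the slots of agent $j$ that are matched in the $b$-th matching. The agent receives a set $\succeq S_j^b$. Using an additive function that attains $v_j(S_j)$, we get $\sum_bv_j(S_j^b)\ge q\,v_j(S_j)$. So one of the allocations has welfare at least $\frac q{q+1}(1-\delta)OPT\ge(1-\epsilon)OPT$. □

### 5.2 Load balancing

**Proof of Theorem 1.3(b):** Let $q=\lceil2^p/\epsilon\rceil$ and $\delta=1/(q+1)$. Let $load_j(S)$ be the total processing time of $S$ on machine $j$. This function respects the order. Apply Lemma 3.2 with $\mathcal R_j=\mathcal R$ and $f_j=load_j^{\,p}$.

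Let $T_1,\dots,T_m$ be a schedule of minimum norm $OPT$, and take $R_j=T_j^-$. Then some listed tuple satisfies
$$\sum_jN_{S_j}(r)\ge\frac{q\,r}{q+1}\quad\text{for all }r,\qquad\sum_jload_j(S_j)^p\le(1+\delta)OPT^p .$$
The algorithm takes the cheapest listed tuple with the first property.

Sort its slots by position. For a residue $b$ modulo $q$, duplicate every slot whose number in this sequence is congruent to $b$. If $N$ slots had position at most $r$, then now at least $\lfloor N(q+1)/q\rfloor\ge r$ slots do. So we can assign job $r$ to the $r$-th slot, whose position is at most $r$.

The load of machine $j$ is at most $(1+X_j)\,load_j(S_j)$, where $X_j\in[0,1]$ is the duplicated fraction of $load_j(S_j)$. The average of $X_j$ over $b$ is at most $1/q$. By convexity, $(1+X_j)^p\le1+2^pX_j$. For the best $b$, the sum of the $p$-th powers of the loads is therefore at most
$$(1+2^p/q)(1+\delta)OPT^p\le(1+\epsilon)^pOPT^p .$$
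□

## 6 A lower bound

In the disjointness problem, two players hold subsets of a set $\mathcal C$ and must decide whether they intersect. Kalyanasundaram and Schnitger [16] showed that this needs $\Omega(|\mathcal C|)$ bits of communication, even with shared randomness and error probability $1/3$.

**Proof of Theorem 1.2:** Let $\gamma=32\epsilon\le1$. Let $L$ be the least even integer with $(1+\gamma)^L\ge\sqrt n$, so that $L=\Omega(\log n/\epsilon)$. Put $n_1=1$ and $n_{t+1}=\lceil(1+\gamma)n_t\rceil$. By induction $n_t+1/\gamma\le(1+\gamma)^t/\gamma$. Hence
$$\sum_{t\le L}n_t\le(1+\gamma)^{L+1}/\gamma^2\le8\sqrt n/\gamma^2\le n .$$

For $t=1,\dots,L$, group $t$ consists of $n_t$ items of profit $1/n_t$. Order the items by group, and append items of profit $0$ until there are $n$ items. For $X\subseteq\{1,\dots,L\}$, let $A_X$ be the union of the groups in $X$, and let $\bar X$ be the complement of $X$.

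By the Gilbert–Varshamov bound there is a binary code of length $L/2$ with distance at least $L/8$ and at least $2^{L/11}$ words. Pair up the groups and let each word select one group from each pair. This gives a family $\mathcal C$ of $n^{\Omega(1/\epsilon)}$ sets of size $L/2$, with $|Y\setminus X|\ge L/8$ for distinct $X,Y\in\mathcal C$.

Suppose that the players hold non-empty families $\mathcal X,\mathcal Y\subseteq\mathcal C$. (Empty inputs can be detected with two bits.) Define
$$\mathcal F_1=\{S:S\preceq A_X\text{ for some }X\in\mathcal X\},\qquad\mathcal F_2=\{S:S\preceq A_{\bar Y}\text{ for some }Y\in\mathcal Y\}.$$
Both families respect the order. If $\mathcal X$ and $\mathcal Y$ intersect, then all groups can be packed and $OPT=L$.

Otherwise consider any packing, and let $X\ne Y$ be sets that certify its feasibility. The packed items map injectively into the disjoint union of $A_X$ and $A_{\bar Y}$, whose total profit is $L$. Every item is mapped to one of at least the same profit. An item from a group in $Y\setminus X$ is mapped into an earlier group, and so to an item with at least $1+\gamma$ times its profit.

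Let $z$ be the packed profit from the groups in $Y\setminus X$. The profit of the packing is at most $L-\gamma z$. Counting the unpacked items shows that it is also at most $L-(L/8-z)$. Use the first bound if $z\ge L/16$ and the second one otherwise. We obtain $OPT\le(1-\gamma/16)L=(1-2\epsilon)L$.

A $(1-\epsilon)$-approximation therefore decides disjointness. Both players can simulate the algorithm with the same random bits, if the owner of a bin announces the answer to each question about that bin. Hence on some instance the answers have total length $\Omega(|\mathcal C|)=\Omega(n^{c_0/\epsilon})$. □
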